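# Private Query Evaluation with Foreign Keys in Plain SQL: What Does the LP Solver Buy?

Claude

*Autonomous unpublished manuscript*

The mechanisms R2T and OPT² of Dong, Fang, Yi, Tao, and Machanavajjhala answer select-join-aggregate (SJA) queries with self-joins under differential privacy (DP) by passing the join results to an LP solver. We ask what accuracy is possible when the database can be reached only through a fixed list of *plain SQL* queries, which have no recursion, compare keys only for equality, and return numbers. Let $DS$ be the downward local sensitivity and let $\kappa=\log\log(DS)/\varepsilon$, so that OPT² has error $O(\kappa\cdot DS)$. The answer depends on the number $r$ of users that one join result can reference. For every fixed $r$ and $\varepsilon\le1$, we give an $\varepsilon$-DP mechanism that uses a single parameterized query and has error $O(\kappa^r\cdot DS)$. For $r=2,3,4$, we exhibit a query on which every plain SQL mechanism has optimality ratio at least $\kappa^{r-o(1)}$, however deeply its fixed queries are nested and however often it calls them. For these $r$, giving up the solver therefore raises the best worst-case optimality ratio to its $r$th power. For $r\ge5$, we show that the exponent lies between $4$ and $r$.

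Additional Key Words and Phrases: Differential privacy, self-join, foreign-key constraint, expressive power of SQL

## 1 Introduction

In a database with foreign keys, DP must hide a user together with all the tuples that refer to that user [17]. A user's contribution has no a priori bound. The error on an instance $\mathbf I$ is therefore compared with the *downward local sensitivity* $DS_Q(\mathbf I)$, the largest change in the answer caused by deleting one user [6]. The quotient of the two is the *optimality ratio*.

*Example 1.1.* Let $\texttt{Customer}(\underline{\texttt{ID}})$ hold the users. Let $\texttt{Transaction}(x_1,\dots,x_r,\texttt{amount})$ hold transactions among $r$ parties, where each $x_i$ references a customer. We write $Q_r$ for the query that joins each transaction with its customers and returns $\texttt{SUM(amount)}$.

For $r=1$, one `GROUP BY` caps every customer's total at a threshold $\tau$, and noise of scale $\tau/\varepsilon$ then suffices. For $r=2$, which includes edge counting under node-DP, this fails: one new customer can push all the others over the threshold. □

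### 1.1 Truncation with an LP Solver

Dong et al. [6] handle such queries with a linear program that has one variable per join result. Their mechanism OPT² has optimality ratio $O(\kappa)$, where
$$\kappa=\log\log(DS_Q(\mathbf I))/\varepsilon .$$
(In this section the failure probability is a constant.) The double logarithm is necessary even without self-joins [7].

Their system has two components. The DBMS computes the join and exports it, and a solver does the truncation. Many other private SQL engines only rewrite the query and add noise [14, 24]. This suggests a question: *how much of the accuracy is due to the solver, and how much can the DBMS deliver alone?*

### 1.2 The Issue with Plain SQL

A mechanism must behave identically on two instances that its queries cannot tell apart. These identifications act as shortcuts between instances that are otherwise far apart.

*Example 1.2.* Suppose a mechanism for edge counting sees only the degree histogram. Start from $m$ disjoint edges, and add a complete bipartite graph $K_{\sqrt m,\sqrt m}$ by rewiring $\sqrt m$ spare vertices. The result has the same histogram as $2\sqrt m$ stars with $\sqrt m$ leaves each. Rewiring the centers of the stars removes all edges. For this mechanism, $m$ disjoint edges are only $3\sqrt m$ rewirings away from no edges. Its error on graphs of maximum degree at most $1$ is thus $\Omega(1/\varepsilon^2)$, whereas the LP achieves $O(1/\varepsilon)$. □

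One more join distinguishes the two graphs in this example, so one might expect deeper queries to close the gap. We show that no fixed depth improves the exponent.

### 1.3 Our Contributions

The *rank* of a query is the largest number of users that one join result can reference. A *SQL mechanism*, defined in Section 3.2, reads the database only through a fixed list of non-recursive queries that compare keys for equality and return numbers.

Our first result (Theorem 4.5) is a SQL mechanism, *Cascade*, with optimality ratio $O(\kappa^r)$ for every SJA query of fixed rank $r$ and every $\varepsilon\le1$. It satisfies pure DP and assumes no bound on the global sensitivity. Its only query applies $r$ rounds of grouping to the join results. For fixed $r$ and $\varepsilon$, its ratio is asymptotically smaller than the logarithmic ratio that R2T obtains with a solver. It extends to queries with projection, under the same weaker benchmark as in [6].

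Our second result (Theorem 5.7) is that the exponent cannot be improved for $r=2,3,4$. On the query $Q_r$, every SQL mechanism has ratio at least $\kappa^{r-o(1)}$. The table gives the best exponent of $\kappa$ for the worst query of each rank.

| Rank $r$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| With an LP solver [6, 7] | 1 | 1 | 1 | 1 | 1 |
| Plain SQL | 1 | **2** | **3** | **4** | **between 4 and $r$** |

The lower bound rests on a combinatorial fact. Suppose that passing between instances indistinguishable by a given list of queries is free. Then, for $2\le r\le4$, one can erase $m$ disjoint $r$-party transactions by rewiring only $m^{1/r+o(1)}$ users.

### 1.4 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents Cascade, and Section 5 proves the lower bound. Section 6 describes what remains open.

## 2 Related Work

LP-based truncation originates with Kasiviswanathan et al. [16] and was extended to general queries in [6]. DP-S4S [22] reduces its cost by sampling, but still solves LPs. When each record involves two users, the greedy extensions of Day et al. [5] and Aden-Ali et al. [1] run in near-linear time. They scan the edges sequentially, with each decision depending on the earlier ones. The clipping rule of Blocki et al. [2] uses an order on the edges. It underlies the approximate-DP mechanisms of Jain et al. [13] and Hu et al. [12], the latter of which selects its threshold by LPs.

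The closest mechanism to Cascade is that of Sealfon and Ullman [23]. For edge counting in simple graphs with a given degree parameter, they reweight edges by a closed formula and apply smooth sensitivity [21]. We borrow their device of raising a threshold until few outliers remain; Brown et al. [3] use a similar score. Capping large sets of users before small ones is borrowed from kernelization of hitting set, whose logical definability was studied by Chen et al. [4]. We know of no published plain SQL mechanism with even a polylogarithmic ratio for general self-joins.

Our lower bound uses the theory of logics with aggregates [9, 10, 11, 19, 20] and a standard packing argument over scales, as in [7]. Kuhn et al. [18] prove locality lower bounds for matching and vertex cover. Kapralov et al. [15] construct graphs with identical neighborhood statistics whose matching sizes differ by a polynomial factor. The exponents in these results tend to zero as the radius grows. Ours does not depend on the depth of the queries, because we alternate many indistinguishable replacements with rewirings.

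## 3 Preliminaries

### 3.1 Database Queries and DP

We use the model of [6]. The *users* are the tuples of the primary private relation. Instances $\mathbf I\sim\mathbf I'$ are neighbors if one arises from the other by deleting a user and all tuples that reference it. A mechanism is $\varepsilon$-DP if the probability of any output event changes by a factor of at most $e^\varepsilon$ between neighbors.

An SJA query has the form $Q(\mathbf I)=\sum_{q\in J(\mathbf I)}\psi(q)$, where $J(\mathbf I)$ is the set of join results and $\psi(q)\in\mathbb N$. Let $D(q)$ be the set of users that $q$ references. For a query of rank $r$, we have $1\le|D(q)|\le r$. Deleting a user $u$ removes exactly the results with $u\in D(q)$, so
$$DS_Q(\mathbf I)=\max_u\sum_{q:\,u\in D(q)}\psi(q).$$
We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$.

### 3.2 Plain SQL

We adopt the usual formalization of non-recursive SQL [11, 19]: relational algebra with grouping, arbitrary aggregates, and arbitrary functions on numeric columns. Key columns can only be compared for equality. A *plain SQL query* is an expression of this algebra whose output columns are numeric. It may take numeric parameters.

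*Definition 3.1.* A *SQL mechanism* is a randomized algorithm that accesses the instance only through a finite list of plain SQL queries. The list may depend on $Q$, but not on $\varepsilon$ or the instance. The algorithm may call the queries adaptively, any number of times and with any parameters, and its own computation is unrestricted.

The restriction on keys is what makes the question meaningful. With ordered keys, a query could number the users and export the whole database to a solver.

For finite relational structures with distinguished tuples, write $(A,\bar a)\equiv_0(B,\bar b)$ if $\bar a\mapsto\bar b$ is a partial isomorphism. Write $(A,\bar a)\equiv_{\rho+1}(B,\bar b)$ if some bijection $\pi:A\to B$ satisfies $(A,\bar ac)\equiv_\rho(B,\bar b\,\pi(c))$ for all $c\in A$. This is Hella's bijective game [9]. We need two known facts about structures all of whose columns are keys.

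**Lemma 3.2** ([11, 19]; see [20, Chapter 8]). *For every plain SQL query there is a $\rho$ such that, for all values of its parameters, the query returns the same answer on $A$ and $B$ whenever $A\equiv_\rho B$.*

**Lemma 3.3** ([10]; see [20]). *For every $\rho$ there is a $t\ge1$ with the following property. If two vertex-colored graphs $A,B$ have the same multiset of isomorphism types of rooted, induced radius-$t$ balls, then $A\equiv_\rho B$.*

### 3.3 The Sparse Vector Technique

**Lemma 3.4** ([8]). *Let $f_1,f_2,\dots$ have sensitivity $1$, and let $T_1,T_2,\dots$ be public. Draw $\nu_0\sim Lap(4/\varepsilon)$ and $\nu_\ell\sim Lap(8/\varepsilon)$ independently. Releasing the first $\ell$ with $f_\ell(\mathbf I)+\nu_\ell\le T_\ell+\nu_0$ is $(\varepsilon/2)$-DP.*

## 4 Cascade: A Mechanism in Plain SQL

Cascade first caps the weight shared by any $r$ users, then the weight shared by any $r-1$ users, and so on down to single users. Each cap is much larger than the previous one. As a result, a new user changes the weights of the other users' results only by factors close to $1$.

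### 4.1 Reweighting the Join Results

Fix parameters $\tau\ge1$ and $k\ge1$, and put
$$c_j=4^{r+1-j},\qquad K=c_0k,\qquad \lambda=r2^{r+4}.$$
For each *level* $s=0,1,2,\dots$, define the caps
$$\theta_j(s)=\tau\, e^{c_js/K}\prod_{i=j}^{r-1}(\lambda^iK)\qquad(0\le j\le r),$$
and set $\theta_j(s)=0$ for $j>r$. Then $\theta_{j+1}(s)\le\theta_j(s)/K$ for all $j$, and $\theta_j(s)\ge\tau$ for $j\le r$. We omit $s$ when it is clear.

Start from $w_{r+1}(q)=\psi(q)$. For $j=r,\dots,1$, and for every set $S$ of $j$ users, compute
$$d(S)=\sum_{q:\,S\subseteq D(q)}w_{j+1}(q),\qquad p(S)=\max\Big\{1,\frac{d(S)}{\theta_j}\Big\},\qquad w_j(q)=\frac{w_{j+1}(q)}{\max_{S\subseteq D(q),\,|S|=j}p(S)},$$
where an empty maximum is $1$. By construction $w_1\le\dots\le w_{r+1}$, and for $1\le|S|\le r+1$,
$$\sum_{q:\,S\subseteq D(q)}w_{|S|}(q)\le\theta_{|S|}.\tag{1}$$

Call $S$ *heavy* if $p(S)>1$, and call $q$ *clipped* if $D(q)$ contains a heavy set. An unclipped result has $w_1(q)=\psi(q)$. Define
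$$F_s(\mathbf I)=\sum_qw_1(q),\qquad A_s(\mathbf I)=\sum_{q\text{ clipped}}w_1(q).$$

One plain SQL query over the weighted join results, with parameters $\theta_1,\dots,\theta_r$, returns both numbers. Round $j$ pairs each result with the ordered $j$-tuples of distinct users that it references. It groups by the tuple to obtain $d(S)$, joins back, and takes a `MAX` per result.

*Example 4.1.* For $Q_2$, the first round scales the transactions between each two customers to a total of at most $\theta_2$. The second divides each transaction between $u$ and $v$ by $\max\{1,d(\{u\})/\theta_1,d(\{v\})/\theta_1\}$. A new customer adds at most $\theta_2\le\theta_1/K$ to any existing $d(\{u\})$. □

### 4.2 Stability

The next lemma shows that raising the level by one absorbs the insertion or deletion of a user. We view $w_1$ as a vector that is zero on absent results.

**Lemma 4.2.** *Let $\mathbf I'=\mathbf I$ or $\mathbf I'\sim\mathbf I$. Let unprimed quantities refer to $(\mathbf I,s)$ and primed ones to $(\mathbf I',s+1)$. If $A_s(\mathbf I)\le\theta_0$, then $A_{s+1}(\mathbf I')\le\theta_0'$ and $\|w_1'-w_1\|_1\le2\theta_0'/k$.*

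*Proof.* Let $u$ be the user in which the instances differ, if there is one. Call a result *common* if it does not reference $u$. We prove by downward induction on $j$ that
$$w_j(q)\le w_j'(q)\le e^{2c_j/K}w_j(q)\quad\text{for all common }q.\tag{2}$$
This is trivial for $j=r+1$.

Assume (2) for $j+1$, and let $S$ be a set of $j$ users other than $u$. By (1), the results that reference all of $S\cup\{u\}$ add at most $\theta_j/K$ to $d(S)$ and at most $\theta_j'/K$ to $d'(S)$. Since $2c_{j+1}=c_j/2$,
$$d'(S)\le e^{c_j/(2K)}d(S)+\theta_j'/K,\qquad d(S)\le d'(S)+\theta_j/K.$$
We have $\theta_j'=e^{c_j/K}\theta_j$ and $c_j\ge4$. The first inequality thus gives $d'(S)/\theta_j'\le(e^{-2/K}+1/K)\,p(S)\le p(S)$. The second gives $d(S)/\theta_j\le e^{(c_j+1)/K}p'(S)$. Hence
$$p'(S)\le p(S)\le e^{(c_j+1)/K}p'(S).\tag{3}$$
As $c_j/2+c_j+1\le2c_j$, this proves (2) for $j$.

By (3), a common result that is unclipped in $(\mathbf I,s)$ stays unclipped, and so keeps its weight. By (1), the results that reference $u$ have total final weight at most $\theta_1'\le\theta_0'/K$. Using (2) with $2c_1/K=1/(2k)$, we obtain
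$$A_{s+1}(\mathbf I')\le e^{1/(2k)}\theta_0+\theta_0'/K=(e^{-c_0/(2K)}+1/K)\,\theta_0'\le\theta_0',$$
$$\|w_1'-w_1\|_1\le(e^{1/(2k)}-1)\,\theta_0+\theta_0'/K\le2\theta_0'/k.\qquad\square$$

Let $s^*(\mathbf I)$ be the least $s$ with $A_s(\mathbf I)\le\theta_0(s)$. It exists because $A_s(\mathbf I)\le Q(\mathbf I)$. By Lemma 4.2 the condition also holds at all higher levels, so $s^*$ can be found by doubling and binary search. If $DS_Q(\mathbf I)\le\tau$, then no set is heavy and $s^*(\mathbf I)=0$. Put
$$F(\mathbf I)=F_{s^*(\mathbf I)}(\mathbf I),\qquad\sigma(\mathbf I)=\theta_0(s^*(\mathbf I)).$$

**Lemma 4.3.** *Let $\mathbf I\sim\mathbf I'$. Then $|s^*(\mathbf I)-s^*(\mathbf I')|\le1$ and $\sigma(\mathbf I')\le e^{1/k}\sigma(\mathbf I)$. The vectors $w_1$ of the two instances, each taken at its own level $s^*$, are within $\ell_1$ distance $11\min\{\sigma(\mathbf I),\sigma(\mathbf I')\}/k$.*

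*Proof.* The first claim is Lemma 4.2 applied in both directions. The second follows since $\theta_0(s+1)=e^{1/k}\theta_0(s)$.

For the third, assume $s=s^*(\mathbf I)\le s^*(\mathbf I')$. Apply Lemma 4.2 to $(\mathbf I,s)$ and $(\mathbf I',s+1)$. If $s^*(\mathbf I')=s$, apply it also to $(\mathbf I',s)$ and $(\mathbf I',s+1)$. The total distance is at most $4\theta_0(s+1)/k\le4e\,\theta_0(s)/k$. □

### 4.3 Utility Analysis

It remains to bound the bias. The difficulty is that $A_s$ measures the weight that clipped results keep, and we need to bound the weight that they lose. We show that a few users account for all the clipped results.

**Lemma 4.4.** *If $s^*(\mathbf I)\le k$, then $0\le Q(\mathbf I)-F(\mathbf I)\le2\,(\sigma(\mathbf I)/\tau)\,DS_Q(\mathbf I)$.*

*Proof.* We work at level $s^*$. Since $s^*\le k$,
$$\lambda^iK\le\theta_i/\theta_{i+1}\le e\lambda^iK\qquad(0\le i<r).\tag{4}$$

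List the inclusion-minimal heavy sets by nondecreasing size, and within each size by nonincreasing $p$. Assign every clipped result $q$ to the first listed set contained in $D(q)$. Suppose $q$ is assigned to $S$, with $|S|=j$. Then $D(q)$ contains no smaller heavy set, and $S$ maximizes $p$ among the $j$-subsets of $D(q)$. Hence $w_1(q)=w_{j+1}(q)/p(S)$.

We claim that the results assigned to $S$ have total $w_1$-weight at least $\theta_j/2$. We prove this by induction along the list.

Let $S'$ be an earlier set. Then $T=S'\cap S$ has some size $i<j$, and $|S'|=i+g$ for some $g\ge1$. Fix $T$ and $g$. The results assigned to such sets $S'$ all reference $T$, so their total $w_1$-weight is at most $\theta_i$. This follows from (1) if $T\ne\emptyset$, and from $A_{s^*}\le\theta_0$ otherwise. By the induction hypothesis, there are at most $2\theta_i/\theta_{i+g}$ such sets.

For each of them, the results that reference all of $S\cup S'$ have $w_{j+1}$-weight at most $\theta_{j+g}$, by (1). There are no such results if $j+g>r$. Otherwise (4) and $i<j$ give
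$$\frac{2\theta_i}{\theta_{i+g}}\,\theta_{j+g}\le2\Big(\frac e\lambda\Big)^g\theta_j\le\frac{2e}{\lambda}\,\theta_j .$$

There are at most $r2^r$ choices of $(T,g)$. So the results assigned to earlier sets contribute at most $\theta_j/2<d(S)/2$ to $d(S)$. The rest of $d(S)$ comes from results assigned to $S$. Dividing by $p(S)=d(S)/\theta_j$ proves the claim.

Since $\theta_j\ge\tau$ and $A_{s^*}\le\sigma$, the list has at most $2\sigma/\tau$ sets. Choose one user from each. Every clipped result references a chosen user, so the clipped results have total $\psi$-weight at most $2(\sigma/\tau)DS_Q(\mathbf I)$. □

Algorithm 1 selects $\tau$ by applying the sparse vector technique to $s^*$. It then adds noise proportional to $\sigma$.

> **ALGORITHM 1:** Cascade
>
> **Input:** $\mathbf I,\varepsilon,\beta,Q$
>
> 1. For $\ell\ge1$, set $\tau_\ell=2^\ell$ and $k_\ell=\frac{50}{\varepsilon}\log\frac{8\ell^2}{\beta}$. Let $s^*_\ell,F^{(\ell)},\sigma_\ell$ denote $s^*,F,\sigma$ with these parameters.
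> 2. With noise as in Lemma 3.4, find the first $\ell$ such that $s^*_\ell(\mathbf I)+\nu_\ell\le k_\ell/2+\nu_0$.
> 3. Set $\gamma=\log(2/\beta)$, and draw $Z$ with density $\frac\gamma2(1+|z|)^{-\gamma-1}$.
> 4. **Return** $\tilde Q(\mathbf I)=F^{(\ell)}(\mathbf I)+\sigma_\ell(\mathbf I)\,Z$.

**Theorem 4.5.** *Let $Q$ be an SJA query of rank $r$, and let $\varepsilon,\beta\in(0,1]$. Cascade is $\varepsilon$-DP and reads the weighted join results through one parameterized plain SQL query. On any instance, with $\bar D=\max\{1,DS_Q(\mathbf I)\}$, with probability at least $1-\beta$,*
$$|\tilde Q(\mathbf I)-Q(\mathbf I)|\le2^{O(r^3)}\left(\frac1\varepsilon\log\frac{2\log(2\bar D)}{\beta}\right)^{r}\bar D .$$

*Proof.* Step 2 is $(\varepsilon/2)$-DP by Lemmas 3.4 and 4.3. For a fixed $\ell$, the output has density
$$\tfrac\gamma2\,\sigma^\gamma(\sigma+|y-F|)^{-\gamma-1}.$$
By Lemma 4.3, between neighbors $\ln\sigma$ changes by at most $1/k_\ell$, and $\ln(\sigma+|y-F|)$ changes by at most $12/k_\ell$. The log-density thus changes by at most $(13\gamma+12)/k_\ell\le25\gamma/k_\ell\le\varepsilon/2$. Privacy follows by composition.

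By the Laplace tail bound, with probability at least $1-\beta/2$ we have $|\nu_0|\le k_1/4$ and $|\nu_\ell|\le k_\ell/4$ for all $\ell\ge1$. On this event, the selected index satisfies $s^*_\ell\le k_\ell$. Also, Step 2 stops no later than the first $\ell$ with $2^\ell\ge\bar D$, since $s^*_\ell=0$ there. Hence $\tau_\ell\le2\bar D$ and $\ell\le\log(2\bar D)$.

Next, $|Z|\le1$ with probability $1-2^{-\gamma}=1-\beta/2$. By Lemma 4.4, the error is then at most
$$2(\sigma_\ell/\tau_\ell)\bar D+\sigma_\ell\le4(\sigma_\ell/\tau_\ell)\bar D\le4e\,\lambda^{r(r-1)/2}(c_0k_\ell)^r\,\bar D.\qquad\square$$

### 4.4 Handling SPJA Queries

With a projection onto $\mathbf y$, the benchmark $DS_Q$ is unattainable in general. Dong et al. [6] replace it by the indirect sensitivity $IS_Q(\mathbf I)=\max_u\sum_{q:\,u\in D(q)}\psi(q)$, where $\psi(q)=\psi(\pi_{\mathbf y}q)$. To cover this case, we keep the weights and replace $F$ by
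$$\sum_{x\in\pi_{\mathbf y}J(\mathbf I)}\min\Big\{\psi(x),\sum_{q:\,\pi_{\mathbf y}q=x}w_1(q)\Big\}.$$
This expression is $1$-Lipschitz in $w_1$ under the $\ell_1$ norm, and it equals $Q(\mathbf I)$ at $w_1=\psi$. The proofs of Lemmas 4.3 and 4.4 bound $\ell_1$ distances. Theorem 4.5 therefore holds for SPJA queries with $IS_Q$ in place of $DS_Q$.

## 5 The Optimal Optimality Ratio in Plain SQL

A *hypergraph* here is a set of ordered $r$-tuples of users. To *rewire* a user is to change arbitrarily the tuples that contain it.

Throughout this section, fix $\rho$ and take $t$ from Lemma 3.3. Let $\delta(H,H')$ be the least number of rewirings that transform $H$ into $H'$, when replacing a hypergraph by a $\equiv_\rho$-equivalent one is free. We will show that $m$ disjoint tuples are close to the empty hypergraph under $\delta$. Section 5.1 proves a statement about bipartite graphs, which Section 5.2 applies at two levels.

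### 5.1 Erasing a Matching

All graphs in this subsection are bipartite, with left and right sides marked. Write $\|G\|$ for the number of edges of $G$. Let $[G]$ be the vector that counts the isomorphism types of radius-$t$ balls around the non-isolated vertices. It is additive over disjoint unions. A *swap* replaces $G$ by any $G'$ with $[G']=[G]$.

A *pointed graph* has a set of *terminals*, all on one side. We write $X+Y$ for the disjoint union of pointed graphs and $nX$ for $n$ copies of $X$. When the terminals of $X$ and $Y$ are on opposite sides, we use two further operations:

- $X*Y$ is their disjoint union, plus all edges between the two terminal sets.
- $X\triangleleft Y$ is the graph $X*Y$, pointed at the terminals of $X$.

A *toggle* with *sides* $X,Y$ replaces $X\sqcup Y\sqcup Z$ by $(X*Y)\sqcup Z$, or the reverse. Toggles with an empty side do nothing and are omitted.

Let $\mathcal N_0$ consist of the empty graph and the single terminal. Let $\mathcal N_{h+1}$ consist of the empty graph and all $n(X\triangleleft Y)$ with $n\ge1$, $X,Y\in\mathcal N_h$, and $X$ nonempty. These classes increase with $h$, and for $h\ge1$ they are closed under taking copies.

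A toggle changes $[\cdot]$ by plus or minus
$$\langle X,Y\rangle=[X*Y]-[X]-[Y].$$
The first lemma shows that a few toggles can have the same effect as many parallel ones.

**Lemma 5.1.** *Let $X,Y\in\mathcal N_h$ with $h\ge1$, and let $L\ge0$ be an integer. Then $2^L\langle X,Y\rangle$ is a sum of at most $2(2L+1)^{2t}$ terms $\pm\langle X_i,Y_i\rangle$, where $X_i,Y_i\in\mathcal N_{h+2t}$ and $\|X_i*Y_i\|\le2^L\|X*Y\|$.*

*Proof.* Put $\Delta(X;Y,Y')=\langle X,Y\rangle-\langle X,Y'\rangle$. Say that this expression has *depth* $j$ if $Y'$ arises from $Y$ by deleting vertices at distance at least $j$ from the terminals. Thus $\langle X,Y\rangle=\Delta(X;Y,\emptyset)$ has depth $0$.

We first show that an expression of depth $2t+1$ is zero. Write it as
$$([X*Y]-[X*Y'])-([Y]-[Y']).$$
Only vertices within distance $t$ of the deleted set contribute to either difference. These vertices are at distance more than $t$ from the terminals of $Y$. Their balls therefore do not depend on whether $X$ is attached, and the two differences agree.

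Next, we have the identity
$$2\Delta(X;Y,Y')=\Delta(X;2Y,2Y')-\sum_{P\in\{Y,Y'\}}\Delta(P;\,X\triangleleft Y,\,X\triangleleft Y').\tag{5}$$
To check it, let $g(P)=[X*P]$. The summand for $P$ is $g(P+Y)-g(P+Y')-g(Y)+g(Y')$. The two summands add up to $g(2Y)-g(2Y')-2g(Y)+2g(Y')$, which equals $\Delta(X;2Y,2Y')-2\Delta(X;Y,Y')$.

If the left side of (5) has depth $j$, then so does the first term on the right, while the other two have depth $j+1$. In each term, joining the first two arguments gives a subgraph of $X*2Y$, which has at most $2\|X*Y\|$ edges.

Start from $2^L\Delta(X;Y,\emptyset)$ and apply (5) to every term for $L$ rounds. Each round halves the coefficients. Discard the terms that reach depth $2t+1$ or have an empty first argument, as they are zero. A surviving term has gained depth in at most $2t$ rounds, with two choices each time. So at most $(2L+1)^{2t}$ terms survive, and their arguments lie in $\mathcal N_{h+2t}$. Each is a difference of two terms of the required form. □

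Lemma 5.1 is only an identity between vectors. To use it, we must first build the graphs on its right side, and these may be as large as the graph we want to change. We get around this by reusing them many times and by building them recursively.

Allow, for the moment, an unlimited supply of isolated vertices. Call $\alpha>0$ *admissible* if for every $h$ there is a constant $C$ with the following property. For all $m\ge1$, every member of $\mathcal N_h$ with at most $m$ edges can be made edgeless by swaps and at most $Cm^\alpha$ toggles. Moreover, the toggles have sides in $\mathcal N_C$, and no intermediate graph has more than $Cm$ edges.

**Lemma 5.2.** *Every $\alpha>0$ is admissible.*

*Proof.* The value $1$ is admissible: undo the joins from the outermost inward, each toggle removing at least one edge. It therefore suffices to show that if $\alpha$ is admissible, then so is every $\alpha'>\alpha/(1+\alpha)$.

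We use induction on $h$. The case $h=0$ is trivial. Consider $n(X\triangleleft Y)\in\mathcal N_h$ with between $1$ and $m$ edges, where $X,Y\in\mathcal N_{h-1}$. Put $\mu=m^{1/(1+\alpha)}$. We first get rid of the $n$ outermost joins.

If $\|X*Y\|>\mu$, then $n\le m/\mu$, and we toggle the joins one by one.

Otherwise, take the largest $L$ with $2^L\|X*Y\|\le\mu$. Lemma 5.1 gives $2^L\langle X,Y\rangle=\sum_i([A_i]-[B_i])$ with $O(\log^{2t}(2m))$ terms. Here $\{A_i,B_i\}=\{X_i*Y_i,\;X_i\sqcup Y_i\}$, and these graphs have at most $\mu$ edges each. We proceed in three steps.

1. Build every $B_i$ from isolated vertices. Since $X_i\triangleleft Y_i\in\mathcal N_{h+2t+1}$ and all moves are reversible, the admissibility of $\alpha$ bounds the cost of each by $O(\mu^\alpha)$ toggles.
2. While $2^L$ copies of $X*Y$ remain, perform the swap
$$2^L(X*Y)\sqcup\bigsqcup_iB_i\;\longrightarrow\;2^L(X\sqcup Y)\sqcup\bigsqcup_iA_i,$$
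and toggle every $A_i$ back to $B_i$. This is repeated at most $2m/\mu$ times.
3. Erase the $B_i$. Erase also the leftover copies of $X*Y$, which have at most $\mu$ edges in total. Both use the admissibility of $\alpha$.

In either case we use $O\big((m/\mu+\mu^\alpha)\log^{2t}(2m)\big)=O(m^{\alpha'})$ toggles. Their sides lie in $\mathcal N_{O(1)}$, and the graph never has more than $m+O(\mu\log^{2t}(2m))=O(m)$ edges.

The remaining copies of $X$ are edgeless or form a member of $\mathcal N_{h-1}$, and likewise for $Y$. The induction hypothesis erases them. □

**Lemma 5.3.** *For every $\eta>0$ there is a constant $C$ such that, for all $n$, a perfect matching on $n+n$ vertices can be made edgeless by swaps and at most $Cn^\eta$ toggles with sides in $\mathcal N_C$. Every intermediate graph has $n+n$ vertices and at most $n$ edges.*

*Proof.* Matchings belong to $\mathcal N_1$. Let $C'\ge1$ be the constant of Lemma 5.2 for $h=1$ and $\alpha=\eta/2$.

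We erase the matching in phases. Suppose $x$ edges are already gone. If $x<C'$, remove one more edge by a single toggle. Otherwise, erase $\lfloor x/C'\rfloor$ more edges by Lemma 5.2, or all remaining edges if there are fewer. The part being erased never has more than $x$ edges, so the whole graph never has more than $n$. There are $O(\log(2n))$ phases, each with $O(n^{\eta/2})$ toggles.

A graph with at most $n$ edges has at most $n$ non-isolated vertices on each side. So the process fits on $n+n$ vertices. □

### 5.2 From Graphs to Hypergraphs

Let $\Gamma$ be a bipartite graph with $n+n$ vertices and at most $n$ edges. A *slotted version* $\hat\Gamma$ has $n$ further vertices of a third color, called *slots*. Each edge of $\Gamma$ receives its own slot, which is made adjacent to both of its endpoints.

A *substitution* $\Phi$ maps slotted graphs to hypergraphs, subject to two conditions.

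- The users of $\Phi(\hat\Gamma)$ are a fixed set, the *context*, together with one copy of a *gadget* for each vertex of $\hat\Gamma$. The gadget is a finite set that depends only on the color of the vertex.
- Whether a tuple belongs to $\Phi(\hat\Gamma)$ depends only on which context or gadget elements its entries are, and on the equalities and adjacencies among the vertices that own them.

**Lemma 5.4.** *If $[\Gamma]=[\Gamma']$, then $\Phi(\hat\Gamma)\equiv_\rho\Phi(\hat\Gamma')$ for every substitution $\Phi$.*

*Proof.* The vector $[\Gamma]$ determines the multiset of radius-$t$ balls of $\hat\Gamma$. Indeed, the ball around a used slot can be read off the ball around its left endpoint, and the numbers of isolated vertices and unused slots follow from $n$. So $\hat\Gamma\equiv_\rho\hat\Gamma'$ by Lemma 3.3.

Lift each bijection in this game by fixing the context and moving every gadget with its owner. By the second condition, partial isomorphisms lift to partial isomorphisms. □

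The number $\rho$ does not depend on the size of the context or the gadgets. This lets us apply Lemma 5.3 inside a large hypergraph of small diameter.

Now let $2\le r\le4$, and write $r=r_1+r_2$ with $r_1,r_2\in\{1,2\}$. Form $H(\Gamma)$ by replacing each left vertex with $r_1$ users, each right vertex with $r_2$ users, and each edge with the tuple of the users at its endpoints. This is a substitution.

A toggle in $\Gamma$ can be carried out by rewiring the users at the terminals of one side. When these terminals stand for pairs of users, the next lemma reduces the cost to about the square root of their number.

**Lemma 5.5.** *Let $\eta$ and $C$ be as in Lemma 5.3. Let $\Gamma_0=X\sqcup Z$, where $X\in\mathcal N_h$ has $a\ge1$ terminals, each standing for two users. Let $H^-$ be $H(\Gamma_0)$ without the tuples that contain these users. Then $\delta(H(\Gamma_0),H^-)\le C^ha^{1/2+\eta}$.*

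*Proof.* Unfold $X=n_1(X_1\triangleleft Y_1)$, then $X_1=n_2(X_2\triangleleft Y_2)$, and so on, until $X_h$ is a single terminal. The terminals of $X$ are then the leaves of a tree of height $h$ with branching factors $n_1,\dots,n_h$, and $a=n_1\cdots n_h$. Each tree node at depth $j\ge1$ *owns* a private copy of $Y_j$.

A leaf $\omega$ is adjacent exactly to the terminals of the copies owned by $\omega$ and its ancestors. Let $\Lambda(\omega)$ be the set of $(r-2)$-tuples of users for which these neighbors stand.

*Skeletons.* A depth-$j$ *skeleton* is a bipartite graph on two copies of $[n_1]\times\dots\times[n_j]$ whose edges carry distinct depth-$j$ tree nodes. Its *refinement* consists of $n_{j+1}$ disjoint copies of it. In copy $i$, each edge carries the $i$th child of its original node.

Repeated refinement gives a depth-$h$ skeleton. We identify its left and right vertices with the first and second users of the $a$ terminals. The *realization* of the skeleton is $H^-$ together with the tuples $(u,v,z)$, for every edge $(u,v)$ that carries a leaf $\omega$ and every $z\in\Lambda(\omega)$. (We write the pair first for convenience.) At depth $0$, the single edge carrying the root realizes $H(\Gamma_0)$, and the edgeless skeleton realizes $H^-$.

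A *cut* of a skeleton $G$ deletes a complete bipartite edge set $B=U\times V$ such that $G-B=G_U\sqcup G_V$, with $U$ inside $G_U$ and $V$ inside $G_V$. The reverse step also counts as a cut. Our task is to perform one cut at depth $0$.

At depth $h$, the edges carry distinct leaves, so $|U||V|\le a$. A cut therefore costs at most $\sqrt a$ rewirings. It remains to show that a cut at depth $j<h$ can be replaced by free moves and at most $Cn_{j+1}^\eta$ cuts at depth $j+1$. Multiplying over $j$ then gives the lemma.

*Simulating a cut.* Let $n=n_{j+1}$. Given a slotted graph $\hat\Gamma$ on $n+n$ vertices, build a depth-$(j+1)$ skeleton as follows. Start from the refinement of $G-B$. For each edge $(i,i')$ of $\Gamma$ with slot $l$, add a copy of $B$ between $U\times\{i\}$ and $V\times\{i'\}$. The edges of this copy carry the $l$th children of their original nodes.

The matching with $i=i'=l$ gives the refinement of $G$. The edgeless graph gives the refinement of $G-B$.

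Let $\Phi(\hat\Gamma)$ be the realization of this skeleton. We claim that $\Phi$ is a substitution. For a set $E$ of edges of $G$, consider the subtrees rooted at the $i$th children of the nodes that $E$ carries. Let $O_i(E)$ be the set of users in the copies owned by nodes of these subtrees. The gadgets are:

- for left vertex $i$, the users that refine copy $i$ of $G_U$, together with $O_i(G_U)$;
- for right vertex $i'$, the users that refine copy $i'$ of $G_V$, together with $O_{i'}(G_V)$;
- for slot $l$, the set $O_l(B)$.

All other users form the context. The gadgets are disjoint, because the edges of $G$ carry distinct nodes. Gadgets of one color are identified through the natural isomorphisms between sibling subtrees.

There are three kinds of tuples to check.

- A tuple of $H^-$ lies within one gadget or within the context.
- A tuple arising from $G_U$ or $G_V$ lies within one gadget together with the context.
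- A tuple $(u,v,z)$ arising from $B$ has $u$ in a left gadget $i$ and $v$ in a right gadget $i'$. Either $z$ is in the context and the tuple requires $i,i'$ to be adjacent, or $z$ is in a slot gadget $l$ and the tuple requires $l$ to be adjacent to both.

In each case the rule does not otherwise depend on the indices, which proves the claim.

Now follow the sequence given by Lemma 5.3. Swaps and reassignments of slots are free by Lemma 5.4. Consider a toggle between left terminals $U'$ and right terminals $V'$, with all other edges keeping their slots. It adds or deletes the edge set $(U\times U')\times(V\times V')$. Without these edges, the copies indexed by one side of the toggle are disconnected from the rest of the skeleton. So the toggle is a cut at depth $j+1$. □

**Lemma 5.6.** *Let $2\le r\le4$ and $\eta>0$. Let $M_m$ consist of $m$ disjoint $r$-tuples, and let $E_m$ be the empty hypergraph on the same users. Then $\delta(M_m,E_m)=O(m^{1/r+2\eta})$, where the constant depends only on $\rho$ and $\eta$.*

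*Proof.* Apply $H(\cdot)$ to the sequence of Lemma 5.3 with $n=m$. Swaps are free by Lemma 5.4.

Consider a toggle with $a$ left terminals and $b$ right terminals. Since $ab\le m$, we have $a\le m^{r_1/r}$ or $b\le m^{r_2/r}$. By symmetry assume the former, and let $X$ be the side with the left terminals and $Y$ the other side.

If $r_1=1$, rewire the $a\le m^{1/r}$ terminals of $X$.

If $r_1=2$, apply Lemma 5.5 twice: to $X$ in the graph without the join, and to $X\triangleleft Y\in\mathcal N_{C+1}$ in the graph with it. Both lead to the same $H^-$. The toggle thus costs at most $2C^{C+1}a^{1/2+\eta}=O(m^{1/r+\eta})$ rewirings.

There are at most $Cm^\eta$ toggles in total. □

### 5.3 The Lower Bound

**Theorem 5.7.** *Fix $r\in\{2,3,4\}$, $\eta\in(0,1)$, and a finite list of plain SQL queries. There is a $\kappa_0$ with the following property. Let $\varepsilon>0$ and $W\ge2^{16}$ satisfy $\kappa:=\log\log(W)/\varepsilon\ge\kappa_0$. Then for every $\varepsilon$-DP mechanism $\mathcal M$ that uses only this list, there is an instance $\mathbf I$ with $1\le DS_{Q_r}(\mathbf I)\le W$ such that*
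$$\Pr\big[\,|\mathcal M(\mathbf I)-Q_r(\mathbf I)|\ge\kappa^{r-\eta}\,DS_{Q_r}(\mathbf I)\,\big]>1/3 .$$

*Proof.* Let $\mathbf I(H,w)$ be the instance with one transaction of amount $w$ for each tuple of $H$. A query on $\mathbf I(H,w)$ is a query on $H$ with one more parameter. By Lemma 3.2, there is a $\rho$, depending only on the list, such that $H\equiv_\rho H'$ implies that $\mathcal M$ has the same output distribution on $\mathbf I(H,w)$ and $\mathbf I(H',w)$, for every $w$.

Put $m=\lceil2\kappa^{r-\eta}\rceil$ and $d=\delta(M_m,E_m)$. Lemma 5.6, applied with a sufficiently small parameter, gives $d=o(\kappa)$. For $\kappa_0$ large enough, we thus have $e^{2\varepsilon d}\le\sqrt{\log W}$.

A rewiring is a deletion followed by an insertion. Also, $\mathbf I_0=\mathbf I(E_m,w)$ does not depend on $w$. Hence, for every $w$ and every set $O$ of outputs,
$$\Pr[\mathcal M(\mathbf I_0)\in O]\ge\frac{\Pr[\mathcal M(\mathbf I(M_m,w))\in O]}{\sqrt{\log W}}.\tag{6}$$

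Let $w$ range over $4,4^2,\dots,4^n$, where $n=\lfloor\frac12\log W\rfloor\ge\frac7{16}\log W$. The instance $\mathbf I(M_m,w)$ has answer $mw$ and downward local sensitivity $w$. If the conclusion fails on all of these instances, then on each of them the output lies in $(mw/2,\,3mw/2)$ with probability at least $2/3$. These intervals are disjoint. Summing (6) over them gives
$$1\ge\frac{2n}{3\sqrt{\log W}}\ge\frac7{24}\sqrt{\log W}>1,$$
a contradiction. □

For $r\ge5$, the query $Q_r$ contains $Q_4$ as the special case in which the last party is repeated. The theorem therefore holds for $Q_r$ with exponent $4-\eta$.

## 6 Additional Discussion

Lemma 5.6 explains why Cascade calibrates its noise to an instance-dependent quantity. It implies that a plain SQL function which agrees with $Q_2$ whenever $DS_{Q_2}(\mathbf I)\le1$ has infinite global sensitivity. No such function can replace the LP inside R2T.

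We have not determined the exponent for $r\ge5$. A version of Lemma 5.5 for terminals that stand for $j\ge3$ users, with cost $a^{1/j+o(1)}$, would show that it always equals $r$. Our lower bound also concerns the worst query of each rank. Particular queries, such as triangle counting in simple graphs, may admit smaller exponents.

Finally, the results are asymptotic. We have not optimized the constants in Cascade, which are large, and we have not evaluated it experimentally.
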